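# Three Names Suffice: Deciding Well-Definedness and Affine Equations for Oblivious Recursion over General Bindings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urban and Kaliszyk construct alpha-equated terms in which lists, sets and patterns of names are bound. They leave aside recursive functions on these terms, which must be shown to be well defined and to satisfy their intended laws. We give decision procedures for both tasks. We allow all three binding modes, provided no constructor argument belongs to two binding clauses. Our functions are structurally recursive and *oblivious*: their control flow compares names only with fixed name parameters. We prove that an equation between such functions holds as soon as it holds for terms written with three further names. We prove that well-definedness is decidable, even with accumulating parameters and generated names. For *affine* definitions, which neither accumulate parameters nor duplicate recursive calls, we decide all equations and disjunctions of equations, however the calls are nested and the variables repeated.

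## 1. Introduction

In Nominal Isabelle, ML types and type-schemes can be specified by

$$T ::= \mathit{TVar}\ x \mid \mathit{TFun}\ T\ T \qquad\quad S ::= \mathit{All}\ xs\ T \quad \textbf{binds (set+)}\ xs\ \textbf{in}\ T .$$

Urban and Kaliszyk [21] showed how to turn such a specification automatically into types of alpha-equated terms, together with their induction principles. A formalisation goes on to define functions by equations like

$$(\mathit{All}\ xs\ T)[x:=U] = \mathit{All}\ xs\ (T[x:=U]) \quad\text{if $xs$ is fresh for $x$ and $U$}, \tag{1}$$

and to prove laws about them, such as the substitution lemma

$$x\neq y \,\wedge\, x\notin \mathit{fa}(v) \;\Longrightarrow\; t[x:=u][y:=v] = t[y:=v][x:=u[y:=v]] . \tag{2}$$

Here $\mathit{fa}(v)$ is the set of free atoms of $v$. The conclusion of [21] singles out function definitions as a difficult matter that remains to be dealt with. The available recursion principles have side conditions that the user must prove.

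Definitions need justification because the constructors of alpha-equated terms are not injective. With single binders the danger is that a bound name escapes into the result [11]. General binders bring a second danger. Let $\mathit{All}'$ bind in mode **set**, where vacuous binders count. No name escapes in either of

$$f(\mathit{All}\ xs\ T) = \mathit{All}'\ xs\ T, \qquad g(\mathit{All}\ xs\ T) = \mathit{All}'\ (xs\cap \mathit{fa}(T))\ T .$$

Yet $g$ exists and $f$ does not.

Laws pose two further difficulties. First, a term can bind arbitrarily many names at once, and comparing two results involves finding a permutation of these names. Second, a term may be substituted into itself. The right-hand side of (2) substitutes a term containing $v$ into another term containing $v$, and $t[x:=t]$ can have quadratic size. Even without binders, we know of no published equivalence test for tree transducers that covers such expressions in general.

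**Contributions:** We consider specifications with all three binding modes and with deep and recursive binders, in which no argument belongs to two binding clauses. Our functions are structurally recursive and *oblivious*. They may move names, collect them in sets, bind them and generate new ones. However, every test on names must involve one of a fixed tuple of name parameters, like $x$ in (1). In this setting we prove:

- An equation between well-defined functions is valid if it holds for all raw terms containing at most three atoms, free or bound, besides the values of its name variables. Two atoms do not suffice (Section 5).
- It is decidable whether a system of defining equations has a solution on alpha-equated terms (Theorem 6.3).
- For *affine* systems, which neither accumulate parameters nor duplicate recursive calls, validity of equations and of their disjunctions is decidable (Theorem 8.3). Freshness premises are allowed, and there is no restriction on nested calls or repeated variables.

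Capture-avoiding substitution and Plotkin's call-by-name CPS translation are oblivious and affine. Allowing negated equations, or tests on arbitrary names, leads to undecidability (Proposition 8.4).

The proofs rest on two observations. In all three modes, the alpha-equivalence class of a term is described by its shape and a *sum* with one contribution from each atom. Also, if two affine computations ever differ, then counting output nodes by a bounded number of letters of their addresses reveals a difference.

## 2. A Short Review of General Bindings

We recall the definitions of [21] in the form we need. There is one infinite sort of atoms, and $\pi\cdot t$ applies a finite permutation $\pi$ to all atoms in $t$.

A specification declares finitely many types by their constructors. Each argument of a constructor is a *name* (one atom), a *set* (finitely many atoms), or a term of a declared type. Lists of names are declared like any other type. A raw term consists of its *skeleton*, the tree of constructors, and the contents of its *slots*, the name and set arguments. We write $P_a(t)$ for the set of slots of $t$ that contain the atom $a$.

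The arguments of a constructor are grouped into *binding clauses*. A clause has a mode (**list**, **set** or **set+**), some binders and some bodies. A *shallow* binder is a name argument or, outside mode **list**, a set argument. A *deep* binder has the form $\mathit{bn}(z)$, and it is *recursive* if $z$ is also a body of the clause. Arguments not otherwise mentioned are the bodies of a clause without binders. Clauses with binders are called *proper*.

**Standing assumption.** Every argument belongs to exactly one clause and is mentioned there once, except that a recursive binder is also mentioned as a body.

This covers the lambda-terms, type-schemes, pattern-lets and recursive lets of [21]. It excludes the constructor called $\mathit{Foo}_2$ there.

A binding function is given by equations in which $\mathit{bn}(C\,\bar z)$ is a concatenation of items $[z_i]$ and $\mathit{bn}'(z_i)$, for distinct arguments $z_i$ outside the proper clauses. So $\mathit{bn}(z)$ lists the contents of certain name slots of $z$, determined by the skeleton. We call these slots *exported*, and write $z^\circ$ for $z$ with them emptied.

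For a clause of $C\,\bar z$, let $D$ be the tuple of its bodies and $B$ the atoms supplied by its binders. The set $\mathit{fa}(C\,\bar z)$ is the union of the sets $\mathit{fa}(D)-B$ and of the sets $\mathit{fa}(z^\circ)$ for non-recursive deep binders $\mathit{bn}(z)$.

Alpha-equivalence $\approx$ is equality on names and sets. We have $C\,\bar z\approx C\,\bar z'$ if $z^\circ\approx z'^\circ$ for all non-recursive deep binders, and for each clause there is a permutation $\pi$ such that

1. $\mathit{fa}(D)-B=\mathit{fa}(D')-B'$;
2. $\pi$ fixes every atom of this set;
3. $\pi\cdot D\approx D'$, componentwise;
4. $\pi\cdot B=B'$, as lists in mode **list** and as sets in mode **set**.

Mode **set+** omits condition 4. Our use of $z^\circ$ replaces the auxiliary notions $\mathit{fa\_bn}$ and $\approx_{bn}$ of [21]. If a pattern has binding clauses of its own, they apply inside $z^\circ$.

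## 3. Traces

We first describe alpha-equivalence without permutations.

A *site* $\beta$ of a skeleton is a node together with one of its proper clauses. Its *binder slots* are its shallow binders and the exported slots of its deep binders. Its *scope* consists of the slots in its bodies. Binding functions never enter proper clauses, so a slot is a binder slot of at most one site. The binder slots of shallow and non-recursive deep binders are *declaring*. All other slots are *ordinary*.

A site *binds* $a$ if one of its binder slots contains $a$. An ordinary slot containing $a$ is *captured*, for $a$, by the lowest site that binds $a$ and has the slot in its scope. If there is no such site, the slot is *free* for $a$. By induction, $a\in\mathit{fa}(t)$ exactly when $a$ has a free slot.

**Definition 3.1.** An atom $a$ has the following *traces* in $t$.

- For each site $\beta$ that binds $a$, it has the trace $(\beta,O,L)$. Here $O$ is the set of slots that $\beta$ captures for $a$. In mode **list**, $L$ is the set of binder slots of $\beta$ containing $a$; otherwise $L=\varnothing$. In mode **set+** the trace is omitted if $O=\varnothing$.
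- If the set $O$ of its free slots is non-empty, it has the trace $(a,O)$.

We write $\mathit{tr}(t)$ for the formal sum of the traces of all atoms.

For example, $\forall\{x,y\}.\,x\to y$ and $\forall\{x,y\}.\,y\to x$ both give $(\beta,\{1\},\varnothing)+(\beta,\{2\},\varnothing)$, whereas $\forall\{z\}.\,z\to z$ gives $(\beta,\{1,2\},\varnothing)$. The traces of $a$ depend only on $a$, the skeleton and $P_a(t)$.

**Lemma 3.2.** *We have $t\approx t'$ if and only if $t$ and $t'$ have the same skeleton and $\mathit{tr}(t)=\mathit{tr}(t')$.*

*Proof.* Alpha-equivalent terms have the same skeleton. We use induction on it, allowing emptied slots as in $z^\circ$. The claim is clear for a single slot.

Let $t=C\,\bar z$ and $t'=C\,\bar z'$. Write $O_D(a)$ for the free slots of $a$ in a tuple of bodies $D$. The bodies of different clauses and the terms $z^\circ$ occupy disjoint slots. Hence $\mathit{tr}(t)=\mathit{tr}(t')$ holds exactly when $\mathit{tr}(z^\circ)=\mathit{tr}(z'^\circ)$ for all non-recursive deep binders and, for each clause:

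- (a) $D$ and $D'$ have the same traces at the sites inside them;
- (b) condition 1 holds, and $O_D(a)=O_{D'}(a)$ for $a\in\mathit{fa}(D)-B$;
- (c) $t$ and $t'$ have the same traces at the site of this clause.

The induction hypothesis deals with the terms $z^\circ$. It also shows that condition 3 is equivalent to (a) together with

$$O_{D'}(\pi a)=O_D(a)\quad\text{for all atoms } a. \tag{3}$$

Suppose $\pi$ satisfies the conditions of Section 2. Then (a) holds, and (b) follows from conditions 1 and 2 and (3). By (3), $\pi$ maps $\mathit{fa}(D)$ onto $\mathit{fa}(D')$, hence $\mathit{fa}(D)\cap B$ onto $\mathit{fa}(D')\cap B'$. This gives (c) in mode **set+**. In the other modes (c) follows from condition 4 and (3).

Conversely, (c) gives a bijection, preserving $O$ and $L$, between the atoms that have a trace at this site in $t$ and those that have one in $t'$. Both sets are disjoint from the set in condition 1. Extend the bijection by the identity on that set, and then to a permutation $\pi$. It maps $\mathit{fa}(D)$ onto $\mathit{fa}(D')$ and satisfies (3). Outside mode **set+** it maps $B$ onto $B'$ and preserves $L$, which is condition 4. ∎

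As in [21], $\approx$ is an equivalence relation respected by constructors, permutations and $\mathit{fa}$, and $\pi\cdot t\approx t$ whenever $\pi$ fixes $\mathit{fa}(t)$ pointwise. These facts can also be read off Lemma 3.2. For constructors one uses that exported slots are free.

To *clean* a term, take each site $\beta$ and each atom $a$ that it binds. Replace $a$ by a new atom in the binder slots of $\beta$ and in the slots that $\beta$ captures for $a$. Cleaning preserves all traces, and so it preserves the alpha-equivalence class.

## 4. Specifying Recursive Functions

Values are names, sets, Booleans and terms. We regard a name or a set as a term with one slot, and a Boolean as a skeleton without slots. A function has the form $f(t;\bar a;\bar y)$. It recurses on the term $t$, the $\bar a$ are its *static names*, and the $\bar y$ are further parameters of any kind. Expressions, assumed to be well typed, are given by

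$$\begin{aligned} e ::={}& \text{variable} \mid C\,\bar e \mid \varnothing \mid \{e\} \mid e\cup e \mid e\cap e \mid e-e \mid \mathit{fa}(e) \\ \mid{}& \mathit{true} \mid \neg e \mid e\wedge e \mid a\in e \mid \textbf{if } e \textbf{ then } e \textbf{ else } e \mid f(e;\bar a;\bar e). \end{aligned}$$

**Definition 4.1.** An *oblivious system* has finitely many functions. For each function $f$ and each constructor $C$ of its first argument, it has one equation

$$f(C\,\bar z;\bar a;\bar y)=e .$$

The expression $e$ may use $\bar z,\bar a,\bar y$ and some *new names* $\bar k$. The first argument of every call in $e$ is one of the $z_i$. The static names of every call, and the name $a$ in every test $a\in e'$, are among $\bar a$.

We read the equations under the variable convention. An *instance* of an equation assigns values to its variables. Put

$$X=\mathit{fa}(C\,\bar z)\cup\{\bar a\}\cup\mathit{fa}(\bar y).$$

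The instance is *admissible* if $X$, the binder sets $B$ of the clauses of $C\,\bar z$, and the singletons $\{k_i\}$ are pairwise disjoint. A *solution* is a family of functions on alpha-equated values that satisfies all admissible instances. The system is *well defined* if it has a solution.

**Definition 4.2.** An oblivious system is *affine* if its functions can be given levels so that in each equation for $f$:

1. every argument of a call, except the first, is a static name, a parameter or a new name;
2. no function of a higher level than $f$ is called;
3. whichever branches of the conditionals are taken, each $z_i$ is the first argument of at most one call at the level of $f$.

In condition 3 we do not count calls within name-, set- or Boolean-valued subexpressions.

Parameters may be copied freely. Substitution is affine, with the variable case

$$(\mathit{Var}\ y)[x:=u]=\textbf{if } x\in\{y\}\textbf{ then } u\textbf{ else }\mathit{Var}\ y .$$

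So is Plotkin's call-by-name translation, whose equations use new names, as in $\mathit{cps}(\lambda x.t)=\lambda k.\,k\,(\lambda x.\,\mathit{cps}(t))$.

**Definition 4.3.** A *law* over a well-defined system is a universally quantified formula

$$\varphi\;\Longrightarrow\; e_1=e_1'\ \vee\ \dots\ \vee\ e_m=e_m' ,$$

where $\varphi$ is a Boolean expression. Its name variables serve as static names. All other arguments of calls, including the first, are arbitrary expressions.

Examples are (2) and $\mathit{cps}(t[x:=u])=\mathit{cps}(t)[x:=\mathit{cps}(u)]$.

In the remaining lemmas of this section the system is oblivious. A *solution below $n$* is defined like a solution, but only for first arguments whose skeleton has size less than $n$.

**Lemma 4.4.** *There is at most one solution below $n$. It is equivariant, and every free atom of a result is free in one of the arguments.*

*Proof.* Cleaning the first argument and choosing unused atoms for $\bar k$ gives an admissible instance for any left-hand side. Uniqueness follows by induction on the size. The equations mention no particular atom, so conjugating a solution by a permutation gives a solution. This proves equivariance. If an atom were free in the result but in no argument, swapping it with an unused atom would change the result and leave the arguments unchanged. ∎

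Raw arguments $(t;\bar a;\bar y)$ are *clean* if no atom is bound by two sites of $t$, and no atom bound in $t$ is free in $t$, $\bar a$ or $\bar y$. The *naive evaluation* $\hat f(t;\bar a;\bar y)$ unfolds the equations on raw terms without renaming. At every call it takes hitherto unused atoms for $\bar k$.

**Lemma 4.5.** *Suppose there is a solution below $n$. Let $(t;\bar a;\bar y)$ be clean, with $t$ of size at most $n$. Then the instance unfolded first in $\hat f(t;\bar a;\bar y)$ is admissible, and the result represents the value of its right-hand side.*

*Proof.* Admissibility follows from cleanness. For the second claim we use induction on $t$, and within it on the right-hand side. By Lemma 4.4, the free atoms of the value of each subexpression lie in $X$, in the binder sets of the root, or in $\bar k$. None of these atoms is bound inside a $z_i$. Every call therefore has clean arguments, and the induction hypothesis applies to it. All other operations respect $\approx$. ∎

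The next lemma is where obliviousness is used.

**Lemma 4.6.** *Fix the skeletons of the arguments of a naive evaluation and the slots occupied by its static names. This determines the calls made, the skeleton of the result, and the slots of each generated name in the result. For every other atom, its slots in the result are determined by its own slots in the arguments.*

*Proof.* By induction on the evaluation. Constructors and variables copy slots. Whether an atom belongs to a singleton, union, intersection or difference depends only on whether it belongs to the operands. Whether it belongs to $\mathit{fa}(e)$ depends only on its slots in the value of $e$ and the skeleton of that value. Atoms influence Booleans, and thereby skeletons, only through tests. A test inspects only a static name. ∎

## 5. Three Names Suffice

**Theorem 5.1.** *Consider a law with $m$ equations over a well-defined oblivious system. It is valid if it holds for all assignments of raw values in which at most $2m+1$ atoms occur, free or bound, besides the values of its name variables.*

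*Proof.* Let $K$ be the set of values of the name variables. We evaluate expressions on raw values. For a call we clean the first argument and then evaluate naively, which is correct by Lemma 4.5. An atom introduced by cleaning is said to *descend* from the atom that it replaces. We take descent to be reflexive and transitive.

Fix the skeletons of the assigned values and the slots of the atoms in $K$. For $a\notin K$, let $P_a$ be its set of slots in the assignment. Cleaning splits the slots of an atom in a way that depends only on those slots and the skeleton. Together with Lemma 4.6, this shows by induction on $e$ that the skeleton of the value of $e$ is fixed. It also shows that the slots of the descendants of $a$ in that value depend only on $P_a$. By Lemma 4.4, only atoms of the assignment can be free in the value, so the choice of new atoms does not affect traces. Therefore

$$\mathit{tr}(e)=I_e+\sum_{a\notin K}J_e(a,P_a),\qquad J_e(a,\varnothing)=0, \tag{4}$$

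where $I_e$ accounts for the descendants of $K$ and of generated names.

Take a counterexample with as few atoms outside $K$ as possible, and suppose there are at least $2m+2$ of them. Choose disjoint pairs $(a_0,b_0),\dots,(a_m,b_m)$ among them. For $\varepsilon\in\{0,1\}^{m+1}$, form a new assignment by replacing $b_i$ with $a_i$ everywhere, for those $i$ with $\varepsilon_i=1$. This may cause capture, but it preserves the skeletons and the slots of $K$. In particular $\varphi$ remains true.

For each $j$ we define an integer function $\delta_j$ such that $\delta_j(0)\ne0$, and the $j$-th equation fails wherever $\delta_j(\varepsilon)\ne0$. If $e_j$ and $e_j'$ have different skeletons, take $\delta_j=1$. Otherwise, by Lemma 3.2, some trace has a non-zero coefficient in $\mathit{tr}(e_j)-\mathit{tr}(e'_j)$ at $\varepsilon=0$. Let $\delta_j(\varepsilon)$ be the coefficient of that trace at $\varepsilon$.

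The pairs are disjoint, so by (4) each $\delta_j$ has the form $c+\sum_i c_i\varepsilon_i$. Every monomial of $\delta_1\cdots\delta_m$ therefore misses one of the $m+1$ variables, and

$$\sum_{\varepsilon}(-1)^{\varepsilon_0+\dots+\varepsilon_m}\,\delta_1(\varepsilon)\cdots\delta_m(\varepsilon)=0 .$$

The summand for $\varepsilon=0$ is non-zero, so some other summand is non-zero. It gives a counterexample with fewer atoms, a contradiction. ∎

For a single equation the bound is three, and this is optimal. Let $\mathit{Box}\ xs$ bind $xs$ in mode **set** in a constant body, so that only the size of $xs$ matters. On triples of names define

$$l(x,y,z)=\mathit{Box}\,(\{x\}-(\{y\}\cup\{z\})),\qquad r(x,y,z)=\mathit{Box}\,((\{y\}\cap\{z\})-\{x\}).$$

With at most two atoms, $x\notin\{y,z\}$ is equivalent to $y=z\neq x$, so $l(t)=r(t)$. With three distinct atoms the two sets have sizes one and zero.

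## 6. Deciding Well-Definedness

We now make precise the two dangers described in the Introduction.

An *escape* is a naive evaluation on clean arguments whose result has a free atom that is either bound at the root of $t$ or generated by the first call.

A *clash* consists of clean arguments $(t;\bar a;\bar y)$ and $(t';\bar a;\bar y)$ such that

- $t\approx t'$;
- $P_c(t)=P_c(t')$ for all atoms $c$, except for two atoms $b_1,b_2$ that do not occur in $\bar a$ or $\bar y$;
- $\hat f(t;\bar a;\bar y)\not\approx\hat f(t';\bar a;\bar y)$.

By Lemma 4.6 the two evaluations make the same calls. We let them generate the same names.

**Proposition 6.1.** *An oblivious system is well defined if and only if it has no escape and no clash.*

*Proof.* A solution excludes both, by Lemmas 4.4 and 4.5. Conversely, assume there is neither. We extend a solution below $n$ to first arguments of size $n$.

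For an admissible instance $\iota$ of this size, let $R(\iota)$ be the value of its right-hand side. It depends equivariantly on $\iota$, and only on the alpha-equivalence classes of the assigned values. We can choose representatives that make the arguments clean and avoid $\bar k$. By Lemma 4.5, naive evaluation then computes $R(\iota)$. Since there is no escape, $\mathit{fa}(R(\iota))\subseteq X$. Hence

$$R(\pi\cdot\iota)=R(\iota)\quad\text{whenever $\pi$ fixes $X$ pointwise.} \tag{5}$$

We must show $R(\iota)=R(\iota')$ for admissible instances with equal left-hand sides.

*Aligning the bodies.* For each proper clause let $Q=B\cap\mathit{fa}(D)$ in mode **set+**, and $Q=B$ otherwise. Define $Q'$ likewise for $\iota'$. The permutation that witnesses $C\,\bar z\approx C\,\bar z'$ for this clause maps $Q$ onto $Q'$. By admissibility, there is a single permutation $\pi$ that

- fixes $X$ pointwise and maps $\bar k$ to $\bar k'$;
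- agrees on each $Q$ with the witness for its clause;
- sends the remaining atoms of the binder sets to unused atoms.

By (5) we may replace $\iota$ with $\pi\cdot\iota$. Corresponding bodies, and corresponding terms $z^\circ$, are now alpha-equivalent. So we can choose clean representatives $t,t'$ that differ only in the declaring slots of the root's **set** and **set+** clauses. We let the inner sites and the representatives of $\bar y$ avoid all atoms bound at either root.

*Changing the declaring slots.* Consider one such clause. Any filling of its declaring slots whose binder set lies between $Q$ and $B\cup B'$ gives a clean term with the same traces. We pass from $t$ to $t'$ through such fillings.

First add to each set slot, one at a time, the atoms that it contains in $t'$.

Next take a name slot $s$ containing an atom $b$ different from its content in $t'$. If $b\notin Q$, or if $b$ occurs in another binder slot of the clause, give $s$ its correct content. Otherwise $b$ occurs in $t'$ in some binder slot $s'\neq s$ that does not contain it at present. This $s'$ must be a declaring name slot, and we exchange the contents of $s$ and $s'$. Either step reduces the number of incorrect name slots. Repeat until none is left.

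Finally remove the surplus atoms from the set slots, one at a time.

Each step changes the slots of at most two atoms. Since there is no clash, no step changes $R$. Treating the clauses in turn gives $R(\iota)=R(\iota')$. ∎

To search for escapes and clashes we work over a finite alphabet. Given a finite set of *marks*, a *marked term* is a skeleton in which every slot carries a set of marks. The equations can be run naively on marked terms, with each mark treated like an atom. We assume that the marks given to new names are a fixed function of the name parameters.

Let $\equiv$ be a congruence of finite index on marked terms. We require that it determines which marks are free, and that it is equality on single slots and Booleans. The *behaviour* of a marked term $s$ consists of its class and a table. The table gives the class of $\hat f(s;\bar a;\bar y)$ for every function $f$ and all classes of the other arguments.

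**Lemma 6.2.** *These tables are well defined, and the behaviour of $C\,\bar s$ is computable from those of the $s_i$. The finite set of behaviours that occur is computable.*

*Proof.* By induction on the term, evaluate each right-hand side on classes. Every operation other than a call respects $\equiv$, and a call is looked up in the table of some $s_i$. The behaviours that occur are found by closing under the constructors. ∎

**Theorem 6.3.** *It is decidable whether an oblivious system is well defined.*

*Proof.* Up to permutation there are finitely many choices of static names. We fix one and look for a clash.

By Lemma 4.6, the two results in a clash have the same skeleton, and every atom other than $b_1,b_2$ has the same slots in both. By Lemma 3.2, a clash therefore means that the traces of $b_1$ and $b_2$ have the same sum in $t$ and $t'$, but different sums in the two results.

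Use one mark for each static name, and four marks for the slots of $b_1,b_2$ in $t$ and in $t'$. Generated names carry no mark. By Lemma 4.6, running the equations on the marked arguments yields the corresponding marking of the two results.

A marked tuple comes from a pair of clean arguments of the required form exactly when:

- in each version, every name slot holds at most one marked atom;
- a name slot holds one of $b_1,b_2$ in $t$ exactly when it does so in $t'$;
- the marked atoms satisfy the conditions for cleanness in each version, and $b_1,b_2$ do not occur in $\bar y$.

Indeed, we can then fill the unmarked name slots with distinct unused atoms.

These conditions are definable in monadic second-order logic on marked terms. So is equality of the two sums, which compares the free traces and at most two traces per site. All of them are therefore effectively regular [19]. Choose $\equiv$ so that it determines them. By Lemma 6.2, we can decide the existence of a clash by inspecting the behaviours.

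Escapes are treated in the same way, with one mark for the escaping atom besides the static names. If that atom is generated by the first call, we give it its mark in that call only. Proposition 6.1 completes the proof. ∎

## 7. Comparing Restarting Transducers

In a clash, both results are produced by the same sequence of calls. The two sides of a law can produce the same node at unrelated points of their computations. This section develops a way of comparing them. It concerns trees over finite ranked alphabets, without names.

**Definition 7.1.** A *restarting transducer* has a congruence $\sim$ of finite index on input trees, finitely many states with levels in $\{1,\dots,h\}$, and an initial state. It has one rule

$$q(C\,z_1\dots z_n)\to r$$

for each state $q$, symbol $C$, choice of classes for the $z_i$, and class of the whole input. The right-hand side $r$ is an output tree whose leaves may also be

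- *calls* $q'(z_i)$, where the level of $q'$ is at most that of $q$;
- *restarts* $q'(\top)$, where the level of $q'$ is less than that of $q$.

A restart runs $q'$ on the whole input. The transducer is *affine* if each rule contains, for each $z_i$, at most one call at the level of $q$.

Evaluation terminates, since calls descend in the input and restarts lower the level.

We measure branching by a variant of the Strahler number. The empty tree has *order* $0$. A tree has order at most $s+1$ if it has a path, starting at the root, such that every subtree hanging off the path has order at most $s$. We use two facts.

- **(O1)** If all subtrees hanging off a union of $p$ root paths have order at most $s$, then the tree has order at most $p+s$. In particular, a tree with $c$ nodes has order at most $c$.
- **(O2)** Replacing leaves of a tree of order at most $s$ by trees of order at most $s'$ gives a tree of order at most $s+s'$.

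For (O1), select one of the paths and use induction on $p$. For (O2), use induction on $s$. If the selected path ends in a replaced leaf, continue it along the selected path of the new subtree.

The *address* of a node is its sequence of child numbers. For an output symbol $\alpha$ and child numbers $c_1,\dots,c_r$, define the *statistic of length $r$*

$$\Phi(T)=\sum x_0^{|w_0|}x_1^{|w_1|}\cdots x_r^{|w_r|}.$$

The sum ranges over all factorisations $w_0c_1w_1\cdots c_rw_r$ of addresses of nodes labelled $\alpha$. The variables $x_i$ commute.

**Lemma 7.2.** *If $T\ne T'$ and $T$ has order at most $s$, then $\Phi(T)\ne\Phi(T')$ for some statistic of length at most $s$.*

*Proof.* Let $n$ be the least depth at which the labels differ. The two trees have the same addresses of length $n$. Let $W$ be the non-empty set of those at which the labels differ.

We claim that prescribing the letters at no more than $s$ positions singles out one word of $W$. This is clear if $W$ has one element. Otherwise some word of $W$ leaves the selected path of $T$. Let $i$ be the earliest position at which this happens, and let $c$ be the letter of such a word there. All words of $W$ follow the path before position $i$. So those with letter $c$ at position $i$ lie in one hanging subtree, of order at most $s-1$. The claim follows by induction.

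Let $w$ be singled out by the letters $c_1,\dots,c_r$ at positions $i_1<\dots<i_r$, and let $\alpha$ be its label in $T$. One coefficient of the corresponding statistic counts the nodes of depth $n$ with label $\alpha$ whose addresses have these letters at these positions. The counts for $T$ and $T'$ differ by exactly one. ∎

The outputs of affine transducers can have unbounded order. We will show, however, that a counterexample can be chosen so that their order is bounded.

**Theorem 7.3.** *Let $F_1,G_1,\dots,F_m,G_m$ be affine restarting transducers and let $\mathcal L$ be a regular set of inputs. It is decidable whether every $t\in\mathcal L$ satisfies $F_j(t)=G_j(t)$ for some $j$.*

*Proof.* We may assume that all transducers share $\sim$ and $h$, and that $\mathcal L$ is a union of classes. Fix a representative of each class.

*Step 1: thin counterexamples.* Let $t\in\mathcal L$ satisfy $F_j(t)\ne G_j(t)$ for all $j$. For each $j$ choose an address at which both outputs have a node and the labels differ.

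An output node is produced by a chain of rule applications. Each takes place at a child of the previous input node or, after a restart, at the root. There are fewer than $h$ restarts in a chain. So the $2m$ relevant chains stay on at most $p=2mh$ root paths of $t$.

Replace each subtree hanging off these paths by the representative of its class. The nodes on the paths keep their symbols and the classes of their children, and the input keeps its class. The same chains therefore produce the same differing labels. We call the resulting counterexample *thin*.

*Step 2: their outputs have bounded order.* Run a state $q$ on a subtree of a thin input, and expand only the calls at the level of $q$. Let $Y$ be the resulting tree. By affinity, each input node is processed at most once in this expansion. The calls along any one of the $p$ paths are thus nested, and their positions lie on one root path of $Y$.

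A subtree hanging off these root paths consists of part of one right-hand side and of expansions on representatives. Its size is bounded by a constant $c$, computable from the rules and the representatives. The same bound applies to all of $Y$ if the run starts inside a representative. By (O1), $Y$ has order at most $p+c$.

The unexpanded leaves of $Y$ have lower level. By (O2) and induction on the level, every output on a thin input has order at most $s=h(p+c)$.

By Lemma 7.2, a counterexample therefore exists if and only if there are statistics $\Phi_1,\dots,\Phi_m$ of length at most $s$, and an input $t\in\mathcal L$, with

$$\prod_{j=1}^m\bigl(\Phi_j(F_j(t))-\Phi_j(G_j(t))\bigr)\neq0. \tag{6}$$

There are finitely many choices of the statistics and of the class $\gamma$ of $t$. Fix one.

*Step 3: testing (6).* For a statistic of length $r$, define matrices indexed by $0,\dots,r$:

$$M_c=\operatorname{diag}(x_0,\dots,x_r)+\sum_{i\,:\,c_i=c}E_{i-1,i},$$

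where the $E_{i-1,i}$ are matrix units. Let $M_w$ be the product along an address $w$. Then $\Phi(T)$ is the $(0,r)$ entry of $\mu(T)=\sum M_w$, where $w$ ranges over the nodes labelled $\alpha$.

Run a state $q$ on a tree $u$, using the rules for $\gamma$ and leaving the restarts unevaluated. Let $A_q(u)$ be the sum of $M_w$ over the nodes labelled $\alpha$. Let $B_{qq'}(u)$ be the sum over the leaves $q'(\top)$. For an input $t$ of class $\gamma$,

$$\mu(q(t))=A_q(t)+\sum_{q'}B_{qq'}(t)\,\mu(q'(t)).$$

Only states $q'$ of lower level contribute. Collect the entries of all these matrices, for all $2m$ transducers, in a vector $v(u)$ over the field $\mathbb Q(x_0,\dots,x_s)$. Unfolding the last equation shows that the left-hand side of (6) is a fixed polynomial of degree at most $mh$ in $v(t)$.

Once $C$ and the classes of the $u_i$ are fixed, the rules express $v(C\,\bar u)$ as a constant plus a linear function of the $v(u_i)$. Let $\tilde v(u)$ be the vector of all monomials of degree at most $mh$ in $v(u)$, including $1$. Then $\tilde v(C\,\bar u)$ is multilinear in the $\tilde v(u_i)$, and the left-hand side of (6) is linear in $\tilde v(t)$.

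For each class, consider the span of the vectors $\tilde v(u)$ with $u$ in that class and of height at most $n$. By multilinearity, the spans for $n+1$ are computable from bases of the spans for $n$. They increase within a space of finite dimension, so they stabilise. It remains to test whether the linear form vanishes on the final span for $\gamma$. ∎

## 8. Deciding Equations

We now translate laws into transducers. A *plain* transducer is like a restarting one, but has no restarts. It may have parameters, which occur as leaves of its rules and whose classes the rules may inspect.

**Lemma 8.1.**

1. *Let $F$ be a restarting transducer and $\equiv$ a congruence of finite index on its outputs. One can refine $\sim$ so that the $\equiv$-class of each $q(u)$ is determined by the classes of $u$ and of the whole input.*
2. *Let $F_0,\dots,F_l$ be affine restarting transducers and $H$ an affine plain transducer. One can construct an affine restarting transducer for $t\mapsto H(F_0(t);F_1(t),\dots,F_l(t))$.*

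*Proof.* For the first part, associate with $u$ its class and a finite table. For each possible class of the whole input, and each assignment of $\equiv$-classes to the restarts, the table gives the resulting class of every $q(u)$. Tables are computed bottom-up, so they define a congruence. The true classes of the restarts are recovered, level by level, from the table of the whole input.

For the second part, use pairs $(p,q)$ of a state of $H$ and a state of $F_0$, together with the states of $F_1,\dots,F_l$. The rule for $(p,q)$ is obtained by running $H$ from $p$ over the right-hand side of the rule for $q$. The first part supplies the classes that $H$ inspects. When $H$ reaches a call or restart of $q'$ in state $p'$, we put the corresponding call or restart of $(p',q')$. When it outputs its $i$-th parameter, we restart the initial state of $F_i$.

The level of $(p,q)$ is the sum of the two levels, shifted above all levels of $F_1,\dots,F_l$. Restarts then lower the level. A call keeps the level only if both components do. For each $z_i$ there is at most one suitable leaf in the rule for $q$, and $H$ reaches it at most once without lowering its own level. So the result is affine. ∎

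Over a finite set $N$ of atoms, raw terms are trees over a finite alphabet, with the slots as leaves.

**Lemma 8.2.** *Let $N$ be a finite set of atoms.*

1. *Let $f$ be a term-valued function of a well-defined affine system, and fix its name, set and Boolean arguments. On arguments over $N$, a representative of its value is computed by two affine plain transducers in succession, using finitely many atoms.*
2. *There is an affine plain transducer $\mathit{can}$ such that, for terms over $N$, $t\approx t'$ holds exactly when $\mathit{can}(t)=\mathit{can}(t')$.*

*Proof.* (1) The first transducer renames bound atoms. Its state holds an injective renaming $\rho$ of $N$, initially the identity. While following the exported slots of a non-recursive deep binder, it also holds a renaming $\rho'$ for those slots and the current binding function. Only one such binder needs to be followed at a time, because binding functions never enter proper clauses.

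At each node, the transducer reads the binder sets from the classes of the children. For each clause and each atom bound by it, it picks a different atom outside the ranges of $\rho$ and $\rho'$. It updates $\rho$ accordingly for the bodies and binder slots of that clause. If constructors have at most $c$ clauses, a pool $N_1$ of $(c+2)|N|$ atoms outside $N$ suffices.

The renaming preserves traces. Afterwards, the binder sets at every node are pairwise disjoint subsets of $N_1$, and they avoid the free atoms of the subterm at that node.

The second transducer unfolds the defining equations. It takes new names from a further finite pool $N_2$, choosing the first ones not among the current name parameters. By condition 1 of Definition 4.2, term and set parameters contain only atoms of $N$, and name parameters lie in $N\cup N_2$. Every instance used is therefore admissible, and the result represents the value of $f$.

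A state records the current function, its name, set and Boolean parameters, and which original parameter fills each term parameter. The values of name-, set- and Boolean-valued subexpressions are determined by behaviours, by Lemma 6.2 with the atoms as marks. An argument $z_i$ that is simply copied is handled by a copying state of lowest level. Conditions 2 and 3 of Definition 4.2 make the transducer affine.

(2) The transducer prints the skeleton. At each site it also prints, for each of the at most $|N|$ traces there, a copy of the subterm's skeleton with $O$ and $L$ marked. These copies appear in the lexicographic order of their markings, padded with a dummy symbol. At the root it also prints the marking of the free slots of each atom of $N$. The output determines the skeleton and $\mathit{tr}(t)$, and is determined by them. So Lemma 3.2 gives the required equivalence.

Which atoms have a trace at a site, and how these traces are ordered, are monadic second-order properties of the subterm. Its class can therefore supply them. A marking is printed in one top-down pass. The state remembers the atom, whether its occurrences at this point would belong to the trace, and any binding function being followed. Giving the marking states a lower level than the others makes the transducer affine. ∎

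**Theorem 8.3.** *Validity of laws over well-defined affine oblivious systems is decidable.*

*Proof.* Suppose the law has $k$ name variables and $m$ equations. By Theorem 5.1 and equivariance, it suffices to consider raw values over a fixed set of $k+2m+1$ atoms. We enumerate the values of the name variables, and pack the values of the other variables into one input tree.

By induction on expressions we obtain two facts. Every term-valued expression has a representative computed by an affine restarting transducer. The value of every other expression is determined by the class of the input under a computable congruence of finite index.

A term variable is computed by selecting a component and copying it. A constructor or conditional needs one new initial state whose rules use restarts. A term-valued call is covered by Lemmas 8.2(1) and 8.1(2), after a finite case distinction on its other arguments. For any other call, the value is determined by the behaviour of the renamed first argument and the classes of the parameters, so Lemma 8.1(1) applies. That lemma also covers $\mathit{fa}(e)$. The remaining operations act on finitely many values.

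The premise, and any equations between names, sets or Booleans, can now be absorbed into a regular set $\mathcal L$ of inputs. Apply $\mathit{can}$ to both sides of each remaining equation, using Lemma 8.1(2). If no equation remains, test $\mathcal L$ for emptiness. Otherwise apply Theorem 7.3. ∎

Neither the form of laws nor obliviousness can simply be given up.

**Proposition 8.4.**

1. *Validity of $\forall t.\ f(t)\ne g(t)$ is undecidable for affine $f$ and $g$.*
2. *If calls may also pass a name argument $z_i$ as a static name, then well-definedness and validity of equations are both undecidable.*

*Proof.* (1) Let $t$ range over non-empty sequences of indices. Let $f$ and $g$ compute the two words of an instance of Post's correspondence problem.

(2) It is undecidable whether a nondeterministic one-way register automaton accepts all words over an infinite alphabet [9]. Introduce a Boolean function on lists of names for each state, with the registers as static names. A transition compares the next name with the registers and may store it, and nondeterminism becomes disjunction. We obtain an expression $\mathit{acc}(w;\bar a)$ for acceptance, which we make true whenever the initial registers $\bar a$ do not have the prescribed pattern of equalities.

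The automaton is universal exactly when $\mathit{acc}(w;\bar a)=\mathit{true}$ is valid. Now let a constructor $\mathit{Wrap}\ x\ w$ bind $x$ in $w$, and add

$$g(\mathit{Wrap}\ x\ w;\bar a)=\textbf{if }\mathit{acc}(w;\bar a)\textbf{ then }\varnothing\textbf{ else }\{x\}.$$

If the automaton is universal, the constant $\varnothing$ solves this equation. Otherwise the bound name $x$ escapes, and there is no solution. ∎

## 9. Related Work

Recursion principles for single binders are due to Norrish [10], Pitts [11], and Urban and Berghofer [20], among others. Popescu [12] compares such principles. Blanchette et al. [2] give recursors for a class of binders richer than ours. These principles admit arbitrary target domains and leave their side conditions to the user. Our escapes correspond to failures of Pitts's freshness condition for binders. Pottier [13] checks automatically that names do not escape from FreshML programs. His language is Turing-complete, so the check is necessarily conservative. Theorem 6.3 is exact for a smaller language, and it also handles the clashes caused by the two set modes.

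The closest result on laws that we know is by Schäfer, Smolka and Tebbi [16]. They decide equations in the algebra of de Bruijn substitutions, which underlies Autosubst. Their operations are fixed, whereas ours are defined by the user. The results are incomparable, since they allow variables ranging over parallel substitutions. Prucker and Schröder [14] decide inclusion for tree automata modulo alpha-equivalence, which concerns languages rather than functions.

Describing a variable by the positions of its occurrences is an established idea. It is used for single binders by Sato et al. [15] and Maziarz et al. [8]. Traces extend it to the three modes and turn it into the additive identity (4). Reducing infinitely many data values to a few is in the spirit of Wolper's data independence [22]. In our setting, identifying two names also changes what is bound where.

Equivalence is decidable for top-down tree transducers [6], MSO tree transducers [4] and top-down tree-to-string transducers [18]; see Maneth's survey [7]. Restarting transducers can be expressed as macro tree transducers with look-ahead. Lemmas 6.2 and 8.1 use the standard constructions for look-ahead, composition and inverse images [3, 5]. Isolating a word by a few positions, and detecting it with triangular matrices, comes from the identity test of Arvind et al. [1] for sparse noncommutative polynomials. Their number of positions grows logarithmically with the number of monomials. Steps 1 and 2 of Theorem 7.3 make it independent of the input, which is what a decision procedure needs. The final computation of spans is the usual one for weighted tree automata [17].

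## 10. Conclusion

We have treated oblivious recursion over specifications in which no argument belongs to two binding clauses. Three additional names suffice to test an equation, and well-definedness is decidable. For affine systems, so are equations and their disjunctions.

Several cases are left untreated. If recursive calls are duplicated, our translation still produces restarting transducers, but Step 2 of Theorem 7.3 fails. Binders shared between clauses would require a more general version of Proposition 6.1. Simultaneous substitution by an association list is not oblivious, and Proposition 8.4 shows that including it would need some other restriction on tests. Finally, we have not analysed the complexity of the procedures or implemented them.
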